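# Universal heuristics with small memory for clause learning with one restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DPLL algorithm needs exponential time on some satisfiable formulas of length $N$ if its heuristic is deterministic, reads the formula in one pass and uses $o(N/\log N)$ memory [10]. Modern SAT solvers add clause learning and restarts to DPLL. We ask how much of this lower bound survives, in a model where learned clauses are never deleted and the heuristic sees them from newest to oldest, each with its asserting literal first.

Without restarts the bound survives, with the optimal parameters: memory $\varepsilon N$ and time $2^{\Omega(N/\log N)}$. With one restart, any superpolynomial bound would imply $\mathsf P\ne\mathsf{NP}$. We construct a deterministic heuristic that makes one pass per decision, keeps memory polylogarithmic in the size of the clause database, and restarts at most once. With it the solver is, up to a polynomial, as fast on every satisfiable formula as any algorithm. This holds for every efficient asserting learning scheme, including 1UIP. The heuristic uses the learned clauses as external storage, although it cannot choose them. A two-way heuristic achieves the same with logarithmic memory and nothing kept between decisions. With more restarts it also matches every algorithm that searches for resolution refutations.

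**Keywords:** DPLL · CDCL · SAT · restarts · online Turing machines · space-bounded computations

## 1 Introduction

DPLL algorithms [6] solve SAT by backtracking, guided by a heuristic that picks a variable and the value to try first. On unsatisfiable formulas, resolution lower bounds apply whatever the heuristic is. On satisfiable formulas, a lower bound for all polynomial-time heuristics would separate $\mathsf P$ from $\mathsf{NP}$, so the heuristic has to be restricted.

Alekhnovich, Hirsch and Itsykson [1] treated heuristics that see only a part of the formula or choose values at random. Gaevoy [10] restricted memory instead. For formulas of bit length $N$ he proved the bound $2^{N/\operatorname{polylog}N}$ for deterministic online (one-pass) heuristics with $o(N/\log N)$ memory, and for offline (two-way) ones with $(1-\varepsilon)\log N$ memory.

Clause-learning (CDCL) algorithms [16] extend DPLL. They add a clause to the formula after each conflict, and they may restart. With nondeterministic decisions and many restarts they simulate resolution [2, 18]. Several concrete heuristics fail to do so [17, 21], while a deterministic variant of the VSIDS heuristic refutes the ordering principle in polynomial time [20]. On satisfiable formulas, Li et al. [15] showed that polynomially many restarts can speed up a solver exponentially if it uses random values and chronological backtracking. We know of no earlier results on CDCL heuristics that are restricted only by their memory.

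*Our contribution.* We show that the online lower bound of [10] extends to clause learning without restarts, and that a single restart makes heuristics with small memory universal.

In our model no clause is deleted. The heuristic sees the current assignment, the learned clauses from newest to oldest, and the original formula. Each learned clause is written with its asserting literal first. Let $n$ be the number of variables and $L$ the length of the heuristic's input.

For every algorithm $U$ we build the three deterministic heuristics below. If $U$ finds a satisfying assignment in $T$ steps, then so does CDCL, with at most one restart and the stated number of conflicts. A *stateless* heuristic keeps nothing between calls, as in [10].

| Heuristic | Memory | Learning scheme | Conflicts | Result |
|---|---|---|---|---|
| online, stateless | $O(\log L)$ | decision scheme | $O(nT^2)$ | Theorem 1 |
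| online, memory kept between calls | $O(\log^2 n+\log L)$ | any asserting | $O(n^6T^2\log^3 n)$ | Theorem 2 |
| offline, stateless | $O(\log L)$ | any asserting | $O(n^3T^2)$ | Theorem 3 |

Taking Levin's universal search as $U$ gives heuristics that are optimal up to a polynomial. Hence, in each row, a superpolynomial lower bound for all polynomial-time heuristics is *equivalent* to $\mathsf P\ne\mathsf{NP}$, provided learning and propagation take polynomial time.

With more restarts, the third heuristic also keeps up with $U$ when $U$ finds a resolution refutation. On satisfiable formulas its memory can be lowered to $\varepsilon\log L+O(1)$ at a polynomial cost, which is within the offline class of [10].

Without restarts, we give formulas that are solvable in polynomial time but force $2^{\Omega(N/\log N)}$ conflicts for every deterministic online heuristic with $\varepsilon N$ memory (Theorem 4). On these formulas one restart lowers the memory needed for polynomial time from $\Theta(N)$ to $O(\log^2N)$, unconditionally.

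The main result is Theorem 2. The formula is arbitrary, so there are no spare variables to write on. The learned clauses may be chosen by an adversary. We use only one kind of control: the heuristic can prevent a variable of its choice from being asserted often. A reader of the learned clauses then finds one variable that was *not* chosen.

This is Elias's $q/(q-1)$ channel [9], over which not even one bit can be sent with certainty. However, we can send a record so that it is later recoverable, in one pass, from a key that is one bit shorter than the record. The key and one new bit form the next record. The last key then gives access to an arbitrarily long string.

Hash families were used for list decoding of this channel in [5], and selection from a list by side information appears in [12]. The register in Theorem 3 works in the manner of Duda's asymmetric numeral systems [7].

*Further research.* Does an exponential lower bound hold with restarts if the heuristic is online and cannot see the learned clauses? Is there a universal heuristic for 1UIP that is both online and stateless? It would also be interesting to remove our conventions on the order of clauses and literals, and to allow clause deletion.

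## 2 Small space and unreliable storage

Space-bounded machines are deterministic and have a read-only input tape, a write-only output tape and a binary work tape. A machine is *online* if its input head never moves left. It is *offline* if no such restriction is imposed. We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$.

We first describe the data that our heuristics store.

**Definition 1.** A *search algorithm* is a deterministic one-tape Turing machine $U$ that, given a CNF formula $\varphi$, outputs a satisfying assignment, outputs a resolution refutation, or runs forever. Its tape is infinite to the right, and its head starts and halts in cell 1. The output and an end marker occupy the first cells, all of which $U$ has visited.

Any algorithm that finds assignments or refutations can be put in this form with polynomial overhead. We let the halting configuration repeat forever.

**Definition 2.** For $t\ge0$, *row $t$* describes cells $1,\dots,t+1$ after $t$ steps of $U$ on $\varphi$. Each cell takes a fixed number of bits, which give its symbol and, if the head is there, the state. The *history* $b_1b_2\dots$ is the concatenation of all rows. A prefix of the history is *final* if its last complete row exists and is halting.

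**Lemma 1.** *If $U$ halts in $T$ steps, then a prefix of length $O(T^2)$ is final. Each of the following is determined by $O(1)$ bits of $b_1\dots b_j$ and $O(1)$ symbols of $\varphi$:*

1. *the bit $b_{j+1}$;*
2. *whether $b_1\dots b_j$ is final;*
3. *if it is final, the $i$-th output symbol.*

*The positions to be read depend only on $j$ and $i$. The positions and the answer are computable with $O(\log(i+j+2))$ memory.*

*Proof.* Rows $0,\dots,T$ have total length $O(T^2)$. Row 0 depends only on the first symbol of $\varphi$. A cell of a later row is determined by three adjacent cells one step earlier. Each of them either lies in the previous row or still has its initial content. Items 2 and 3 are read from cells 1 and $i$ of the last complete row. ∎

Next we describe the storage, for now without reference to formulas.

**Definition 3.** A *block* is a sequence of $n^2+1$ elements of $[n]$. An element is *frequent* in a block if it occurs more than $n$ times.

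Every block has a frequent element. Our heuristics will be able to ensure only that one chosen element is not frequent.

Let $w$ be the least positive integer with $2^w>2n^2(w+1)$, and let $p$ be the least prime with $p\ge2^w$. Then $w=O(\log n)$ and $p=O(n^2\log n)$. A *word* is an element of $\{0,1\}^w$, also viewed as an integer below $2^w$. We use the $p^2$ *hash functions*
$$h(m)=1+\big(((c_1m+c_0)\bmod p)\bmod n\big),\qquad 0\le c_0,c_1<p .$$

**Definition 4.** A *round* is a sequence of blocks $B_h$, one for each hash function, in the lexicographic order of $(c_1,c_0)$. A word $m$ *survives* the round if, for every $h$, the element $h(m)$ is not frequent in $B_h$.

**Lemma 2.** *At most $2n^2$ words survive any round.*

*Proof.* Let $S$ be a set of more than $2n^2$ words, and choose $h$ at random. The values $h(m)$ are pairwise independent. Each equals a given $e\in[n]$ with probability at least $\lfloor p/n\rfloor/p\ge1/(2n)$. So the number $X$ of words $m\in S$ with $h(m)=e$ satisfies $\mathbb EX>n$ and $\operatorname{Var}X\le\mathbb EX$. By Chebyshev's inequality, $\Pr[X=0]<1/n$.

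Hence some $h$ maps $S$ onto $[n]$. A frequent element of $B_h$ then equals $h(m)$ for some $m\in S$, and this $m$ does not survive. ∎

**Definition 5.** A *page* is a sequence of rounds numbered $0,\dots,w$. A *record* is a string of $w(w+1)$ bits, viewed as a tuple of words $R=(m_0,\dots,m_w)$. The page *carries* $R$ if each $m_i$ survives round $i$. A nonzero word $\delta$ is *good* for the page and $R$ if, for every $i$, the word $m_i\oplus\delta$ does not survive round $i$.

For $\delta\ne0$, the string $\operatorname{key}(R,\delta)$ consists of $\delta$ and the $w+1$ unordered pairs $\{m_i,m_i\oplus\delta\}$. Given $\delta$, a pair takes $w-1$ bits: take its member with 0 at the position of the first 1 of $\delta$, and delete that position. Thus a key has
$$w+(w+1)(w-1)=w(w+1)-1$$
bits, one fewer than a record.

**Lemma 3.** *Let a page carry a record $R$. Then a good word exists. Moreover, each of the following takes one pass over the page, in either direction, with $O(\log^2n)$ memory and polynomial time:*

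1. *given $R$ and $\delta$, testing whether $\delta$ is good;*
2. *given $\operatorname{key}(R,\delta)$ for a good $\delta$, recovering $R$.*

*Proof.* By Lemma 2, each round rules out at most $2n^2$ words $\delta$, including $\delta=0$. Since $2n^2(w+1)<2^w$, some word is good.

To test whether a given word $m$ survives a round, count the occurrences of $h(m)$ in each block $B_h$. This proves item 1. For item 2, test both members of the $i$-th pair against round $i$. Exactly one of them survives, and it is $m_i$. ∎

It matters that $\delta$ is chosen after the page is complete. For a $\delta$ fixed in advance, an adversary could let both members of a pair survive.

## 3 CDCL

Let $\varphi$ be a CNF formula of bit length $N\ge n$ over $x_1,\dots,x_n$. The algorithm maintains a formula $F$, initially $\varphi$, and a *trail* $\tau$. The trail is a sequence of literals on distinct variables, regarded as true, some of which are marked as *decisions*.

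The *level* of an assigned variable, and of its literals, is the number of decisions up to and including its place in $\tau$. The *current level* is the total number of decisions. We write $\tau_{\le j}$ for the part of $\tau$ of level at most $j$. A clause is *unit* if one of its literals is unassigned and the others are false. An assignment is *closed* if no clause of $F$ is unit or false under it.

**Definition 6.** Suppose that $\tau$ falsifies a clause of $F$ (a *conflict*) and the current level is positive. A clause $a\lor C$ is *asserting* if the following hold:

- it is false under $\tau$;
- the literal $a$ has the current level, and all literals of $C$ have lower levels;
- it has a subclause derivable from $F$ in at most $n$ resolution steps.

We call $a$ the *asserting literal* and its variable the *asserting variable*. The level of $C$ is the largest level of its literals, or 0 if $C$ is empty.

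A *learning scheme* selects an asserting clause at every conflict. The standard example is 1UIP. In a *decision scheme*, $a$ is always the negation of the last decision.

**Algorithm 1.** $\mathrm{CDCL}_H(\varphi)$

```
F ← φ;  τ ← empty
loop
  if τ falsifies a clause of F then
      if the current level is 0 then return unsatisfiable
      choose an asserting clause a ∨ C;  F ← (a ∨ C) ∧ F
      delete from τ all literals above the level of C     ▷ backjump
      append a to τ
  else if a clause of F is unit then append its unassigned literal to τ
  else if τ assigns all variables then return τ
  else
      call H
      if H returns restart then delete from τ all literals of positive level
      else append the unassigned literal returned by H to τ as a decision
```

A *run* is an execution with arbitrary choices of asserting clauses and unit clauses. We measure a run by its number of conflicts. There are at most $n$ iterations between consecutive conflicts or restarts.

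Let $C_1,C_2,\dots$ be the learned clauses in the order of learning. After $k$ conflicts, the input of $H$ consists of the following parts, with separators:

- the numbers $n$ and $k$ in binary;
- the list of all variables, with the value, level and decision mark of each assigned one;
- the clauses $C_k,\dots,C_1$, each with its asserting literal first;
- the formula $\varphi$.

We denote the length of this input by $L$. We say that such a call *belongs to* $C_{k+1}$, the next clause to be learned. The work tape of $H$ is initially blank and is kept between calls. If it is erased after every call, $H$ is *stateless*.

Both ordering conventions come from practice. BerkMin [11] scans learned clauses starting from the newest. MiniSat [8] creates a learned clause with the asserting literal first, although it may reorder the literals later.

**Lemma 4.** *Every run has the following properties.*

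1. *Among any $n$ consecutive learned clauses there is one to which a call belongs.*
2. *At the start of each iteration, $\tau_{\le j}$ is closed for every $j$ below the current level.*
3. *If all decisions in $\tau$ agree with a satisfying assignment of $\varphi$, then all of $\tau$ does, and there is no conflict.*

*Proof.* 1. Some call belongs to $C_1$. If no call belongs to $C_{s+1},\dots,C_{s+n}$ for some $s\ge1$, then $n+1$ clauses are learned with no call in between. This is impossible, since each backjump lowers the current level, which is at most $n$.

2. The part $\tau_{\le j}$ was closed when decision $j+1$ was made, and it does not change while this decision stays on the trail. If the decision survives the learning of $a\lor C$, then $a$ and some literal of $C$ are both unassigned in $\tau_{\le j}$. So the new clause is neither unit nor false under $\tau_{\le j}$.

3. All clauses of $F$ follow from $\varphi$. Every literal of $\tau$ other than a decision follows from $F$ and the earlier literals. ∎

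We say that $H$ *favors* $x_v$ on a group of consecutive learned clauses if no call belonging to the group restarts, and every such call at which $x_v$ is unassigned returns a literal of $x_v$. The next lemma connects CDCL with Section 2.

**Lemma 5.** *If $H$ favors $x_v$ on a group of clauses, then $x_v$ is the asserting variable of at most $n$ of them.*

*Proof.* Consider the run from the first conflict of the group to its last backjump. Let $\lambda$ be the level of $x_v$ if $x_v$ is assigned, and the current level plus one otherwise. Then $0\le\lambda\le n$. We check that $\lambda$ never increases.

Unit propagation leaves $\lambda$ unchanged or lowers it by one. A decision leaves $\lambda$ unchanged, because $x_v$ is either already assigned or is the variable decided. A backjump to level $j$ leaves $\lambda$ unchanged if $x_v$ is assigned at a level at most $j$. Otherwise $\lambda\ge j+1$ before the backjump and $\lambda\le j+1$ after it.

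If $x_v$ is the asserting variable, then $\lambda$ falls from a value above $j$ to $j$. This can happen at most $n$ times. ∎

The indices of the asserting variables of $n^2+1$ consecutive learned clauses form a block. By favoring $x_v$ on these clauses, $H$ ensures that $v$ is not frequent in the block.

## 4 Upper bounds for the running time of CDCL algorithms with restarts

Fix a search algorithm $U$. All heuristics in this section take time polynomial in $L$ per call. In Theorems 1 and 2 we let $U$ run forever instead of printing a refutation.

Each heuristic stores the history of $U$ in the learned clauses, then restarts and enters the assignment $\sigma$ found by $U$. A run may halt earlier, which only helps. We begin with decision schemes, where storing a bit is easy.

**Theorem 1.** *There is a stateless online heuristic $H$ with $O(\log L)$ memory such that the following holds. If $U$ finds a satisfying assignment of $\varphi$ in $T$ steps, then every run of $\mathrm{CDCL}_H(\varphi)$ with a decision scheme has at most one restart and $O(nT^2)$ conflicts.*

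*Proof.* Split the learned clauses into consecutive groups of $2n+1$. Read a complete group as 1 if most of its asserting literals are negative, and as 0 otherwise. When $j$ groups are complete, $H$ takes their bits for $b_1\dots b_j$ and acts as follows.

- If this prefix is not final, $H$ gives the unassigned variable of least index the value $b_{j+1}$.
- If it is final and some decision variable has a smaller index than some unassigned variable, $H$ restarts.
- Otherwise $H$ gives the unassigned variable of greatest index its value in $\sigma$.

The number $j$ and the relevant variables are known before the clauses are read. By Lemma 1, one pass with $O(1)$ counters suffices.

We check by induction that group $j+1$ reads as $b_{j+1}$. Each of its asserting literals negates a decision that is deleted at that conflict. At most $n$ of these decisions come from calls belonging to earlier groups. So at least $n+1$ of them have the value $b_{j+1}$, as required. Hence the prefix becomes final after $O(nT^2)$ conflicts.

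Until then, every decision variable has a smaller index than every unassigned variable. So at the next call $H$ restarts, unless the trail has no decisions. From then on all decisions agree with $\sigma$, and by Lemma 4 there are no conflicts. These decisions have greater indices than all unassigned variables, so there is no second restart. ∎

For 1UIP this argument fails, because the sign of the asserting literal need not reflect the values of the decisions. The next construction stores data through the choice of variables alone.

**Theorem 2.** *There is an online heuristic $H$ with $O(\log^2n+\log L)$ memory, kept between calls, such that the following holds. If $U$ finds a satisfying assignment of $\varphi$ in $T$ steps, then every run of $\mathrm{CDCL}_H(\varphi)$ has at most one restart and $O(n^6T^2\log^3n)$ conflicts.*

*Proof.* Split the learned clauses into consecutive *epochs*. Epoch $j\ge1$ begins with a *pause* of $n2^w$ clauses. It continues with $(w+1)p^2(n^2+1)$ clauses, whose asserting variables form page $j$. An epoch has $O(n^6\log^3n)$ clauses. From $n$ and $k$, the heuristic knows the place in this layout of every clause it reads, and of the clause to which the call belongs.

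We arrange that page $j$ carries the record $R_j$ given by
$$K_0=0^{w(w+1)-1},\qquad R_j=K_{j-1}b_j,\qquad K_j=\operatorname{key}(R_j,\delta_j),$$
where $\delta_j$ is the least good word for page $j$ and $R_j$. The concatenation $K_{j-1}b_j$ has exactly the length of a record.

*Reading.* Suppose that pages $1,\dots,j$ carry $R_1,\dots,R_j$ and that $H$ holds $K_j$. In one pass $H$ meets the pages in the order $j,j-1,\dots,1$. By Lemma 3 it recovers $R_j$ from page $j$. This gives $b_j$, and it gives $K_{j-1}$ before page $j-1$ begins.

Continuing in this way, $H$ sees $b_j,\dots,b_1$ while holding only one key and one record at a time. Then it reads $\varphi$. So a single call can answer any constant number of the questions in Lemma 1.

*The pause of epoch $j+1$.* By Lemma 4, at least $2^w$ calls belong to the pause. If $j=0$, then $H$ knows $K_0$. If $j\ge1$, then $H$ holds $R_j$ and page $j$ is complete. It tests one nonzero word per call, and by Lemma 3 it obtains $\delta_j$ and $K_j$ within $2^w-1$ calls.

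In one more call $H$ finds out whether $b_1\dots b_j$ is final and computes $b_{j+1}$. If the prefix is final, $H$ restarts and finishes as described below. Otherwise it stores $R_{j+1}$. All calls of the pause that do not restart set the first unassigned variable to 0.

*The page of epoch $j+1$.* Let $R_{j+1}=(m_0,\dots,m_w)$. On the clauses that form block $B_h$ of round $i$, the heuristic favors $x_{h(m_i)}$. When that variable is assigned, it decides the first unassigned one. By Lemma 5, $h(m_i)$ is not frequent in $B_h$. Thus each $m_i$ survives round $i$, and the page carries $R_{j+1}$.

*Finishing.* After the restart, $H$ keeps $j$ and $K_j$. At each call it takes the first unassigned variable from the list of variables. It reads the value of this variable in $\sigma$ during the rest of the same pass, and returns that literal. By Lemma 4 there are no further conflicts, and the run returns $\sigma$.

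By Lemma 1 there are $O(T^2)$ epochs. The heuristic holds $O(1)$ records and keys and $O(1)$ counters of $O(\log L)$ bits. ∎

An offline heuristic can use a simpler code and needs no memory between calls. It can also follow a refutation. For that last step we adapt the absorption argument of [2, 18].

**Theorem 3.** *There is a stateless offline heuristic $H$ with $O(\log L)$ memory such that the following holds. If $U$ halts on $\varphi$ in $T$ steps, then every run of $\mathrm{CDCL}_H(\varphi)$ has $O(n^3T^2)$ conflicts. It has at most one restart if $\varphi$ is satisfiable, and $O(T)$ restarts otherwise.*

*Proof.* Split the learned clauses into *stages* of $n$ blocks each. We first describe $H$ as though it kept a register $r$, initially 1.

At the start of stage $j+1$ we will have $r\in[n]$. If $b_1\dots b_j$ is final, writing stops. Otherwise $H$ sets $r\leftarrow 2r-b_{j+1}$, so that $r\in[2n]$. On each block of the stage it favors $x_{\min(r,n)}$. When the block is complete, let $e$ be its smallest frequent element. Then $e\ne r$, by Lemma 5 if $r\le n$ and trivially if $r>n$. If $r>e$, the heuristic decreases $r$ by one.

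Each block either decreases $r$ or leaves it below $n$. So after $i$ blocks $1\le r\le2n-i$, and $r\in[n]$ at the end of the stage.

All these updates can be undone. The value before a block is $r+1$ if $r\ge e$, and $r$ otherwise. Here $e$ is computable from the block with logarithmic memory. The first update of a stage is undone by $b_{j+1}=r\bmod2$ and $r\leftarrow\lceil r/2\rceil$. So any earlier bit of the history can be computed from $r$ and the input with $O(\log L)$ memory, and Lemma 1 supplies the next bit.

The register need not be kept. At each call $H$ recomputes it from the value 1 by going through the complete blocks in the order of learning. Writing stops after $O(n^3T^2)$ conflicts, and then $H$ has access to the output of $U$.

*The output is an assignment $\sigma$.* The heuristic restarts if some decision disagrees with $\sigma$, and otherwise decides according to $\sigma$. Lemma 4 completes this case.

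*The output is a refutation.* Say that $F$ *absorbs* a clause $D$ *at* $\ell\in D$ if unit propagation from the negations of the other literals of $D$ yields $\ell$ or a conflict. Adding clauses to $F$ preserves this property.

Split the clauses learned after the last stage into *slots* of $2n^2$ clauses. Assign one slot to each pair $(D,\ell)$, where $D$ runs through the refutation in order and $\ell\in D$. There are $O(T)$ such pairs.

For a given slot write $D=\ell_1\lor\dots\lor\ell_s$ with $\ell_s=\ell$, and consider the list $\lnot\ell_1,\dots,\lnot\ell_s,x_1,\dots,x_n$. A trail *follows* the list if each of its decisions is the first literal of the list left unassigned by the preceding part of the trail. If the trail does not follow the list, $H$ restarts. Otherwise it returns the first unassigned literal of the list. From the first call of the slot onwards the trail follows the list, so a slot has at most one restart.

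We show by induction on the slots that $F$ absorbs $D$ at $\ell$ by the end of this slot. Either $D$ is a clause of $\varphi$, or it is the resolvent of two clauses already absorbed at the resolved literals. In both cases,
$$\text{unit propagation from }\lnot\ell_1,\dots,\lnot\ell_s\text{ yields a conflict.}\tag{1}$$

Suppose that the claim fails. For $0\le i<s$ let $V_i$ be the result of unit propagation from $\lnot\ell_1,\dots,\lnot\ell_i$ in the current $F$. Throughout the slot, each $V_i$ is closed and contains no literal of $D$.

If the trail follows the list, then every $\tau_{\le j}$ with $j$ below the current level equals some $V_i$. Indeed, these parts are closed by Lemma 4, so $\tau_{\le0}=V_0$. Let $\tau_{\le j}=V_i$. By (1), $V_i$ does not falsify $D$. So the next decision is $\lnot\ell_{i'}$, where $\ell_{i'}$ is the first literal of $D$ that is not false in $V_i$. If $\tau_{\le j+1}$ is closed, it is the result of propagation from $\lnot\ell_1,\dots,\lnot\ell_{i'}$. By (1) we then have $i'<s$, and $\tau_{\le j+1}=V_{i'}$.

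Consider any conflict after the first call of the slot. The part of the trail that survives the backjump is some $V_i$. This set did not contain the asserting literal before learning, and it does afterwards. So $\sum_{i<s}|V_i|$ increases. The sum is at most $n^2$, but by Lemma 4 there are at least $2n^2-n>n^2$ such conflicts. This contradiction proves the claim.

Once both premises of the empty clause are absorbed, unit propagation in $F$ alone yields a conflict. Then no closed assignment exists, so the run halts without another call. ∎

**Corollary 1.** *Each of Theorems 1–3 gives a single heuristic with the following property, for the learning schemes that the theorem allows. For every algorithm $A$ there is a constant $c_A$ such that, whenever $A$ finds a satisfying assignment of $\varphi$ in $t$ steps, every run has at most one restart and at most $c_A(N+t)^{O(1)}$ conflicts. The exponent does not depend on $A$. For Theorem 3, the same bound on conflicts holds when $A$ finds a resolution refutation.*

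*Proof.* Let $U$ be Levin's universal search [14], which interleaves all algorithms and checks their outputs. ∎

In particular, these heuristics solve the hard formulas of [10] with polynomially many conflicts, since fixing one variable turns those formulas into linear systems.

**Corollary 2.** *Fix a learning scheme and a propagation order, both computable in polynomial time. The following are equivalent.*

1. *$\mathsf P=\mathsf{NP}$.*
2. *Some polynomial-time online heuristic with $O(\log^2L)$ memory makes CDCL solve all satisfiable formulas in polynomial time with at most one restart.*
3. *Some stateless offline heuristic with $O(\log L)$ memory does so.*

*For a decision scheme, the heuristic in item 3 can also be required to be online.*

*Proof.* If $\mathsf P=\mathsf{NP}$, apply Theorems 1–3 to a polynomial-time algorithm that finds satisfying assignments. Conversely, running such a solver with a polynomial clock decides SAT. ∎

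When memory is measured against the heuristic's own input, as in [10], padding removes the constant factor in Theorem 3.

**Corollary 3.** *For every $\varepsilon>0$ there is a stateless offline heuristic with $\varepsilon\log L+O(1)$ memory such that the following holds. If $U$ finds a satisfying assignment of $\varphi$ in $T$ steps, then every run has at most one restart and $(N+T)^{O(1)}$ conflicts. The exponent depends on $U$ and $\varepsilon$.*

*Proof.* Fix a small rational $\eta>0$. For $2^i\le k<2^{i+1}$ put $Q=2^{\lfloor\eta i\rfloor}$. If $k=0$ or $Q<N$, copy the name of the first unassigned variable to the output. Otherwise run the heuristic of Theorem 3 as though only the newest $k\bmod Q$ clauses had been learned.

This shortened input has length $Q^{O(1)}$, and the older clauses can be skipped without counting them. So the memory is $O(\log Q+\log(i+2))$, which is within the bound for small $\eta$.

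For satisfiable formulas, the proof of Theorem 3 does not use the state of the run before the first block. Thus each period of $Q$ clauses is a fresh attempt, and an attempt restarts only if it then finishes. An attempt succeeds once $Q$ exceeds both $N$ and the bound of Theorem 3. ∎

## 5 Lower bounds for the running time of CDCL algorithms without restarts

We now show that the restart in Theorems 1 and 2 is necessary. As in [10], we use complementary assignments to make the first decision wrong. We make the error expensive by substituting parities along an expander, in the manner of [19].

For a set $I$ of rows of a Boolean matrix, $\partial I$ denotes the set of columns that have exactly one 1 in these rows. We use two known results.

- *Lossless expanders* [4]. There are constants $d_0\ge1$ and $\gamma>0$ such that, for every large power of two $n$, one can construct in polynomial time an $n\times n/4$ matrix with the following properties. Each row has at most $d_0$ ones. Any set $I$ of at most $\gamma n$ rows has ones in at least $\frac78d_0|I|$ columns.
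- *Size and width* [3]. If a CNF formula of width $k$ in $n$ variables has a resolution refutation of length $S$, then it has one of width $k+O(\sqrt{n\log S})$.

The idea of making an expander invertible by one change per row appears in [13].

**Lemma 6.** *For every large power of two $n$ one can construct in polynomial time an $n\times n$ matrix $E$, invertible over $\mathbb F_2$, with $O(1)$ ones per row and $|\partial I|\ge2|I|$ whenever $|I|\le\gamma n$.*

*Proof.* In the matrix from [4] we have $|\partial I|\ge2\cdot\frac78d_0|I|-d_0|I|\ge\frac34|I|$. Four copies side by side form a square matrix with $|\partial I|\ge3|I|$.

For $i=1,\dots,n$, flip the entry $(i,i)$ if the $i$-th leading principal minor is zero. The previous minor is 1, so this makes the $i$-th minor 1. At most one entry per row changes, so $|\partial I|$ decreases by at most $|I|$. ∎

Let $g=E\vec1$. Since $g\ne0$, we may reorder the rows so that $g_n=1$. Put $y=Ex$ and $n=2m+2$. Let $u=y_n$, and denote the linear forms $y_j\oplus g_jy_n$ for $j<n$ by $s_1,\dots,s_m,t_1,\dots,t_{m+1}$. These $n$ forms in $x$ are linearly independent. Complementing $x$ flips $u$ and preserves all the others.

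For $\alpha\colon[m]\to[m]$, let $\varphi_\alpha$ consist of the constraints
$$s_j\to(t_{\alpha(j)}\land\lnot t_{\alpha(j)+1}),\qquad j\in[m].$$
For $i\in[m]$ and $\beta\colon[m]\to\{0,1\}$, let $\psi_{i,\beta}$ consist of $s_i=1$, of $s_j=0$ for all $j\ne i$, and of
$$t_{j+1}\to t_j,\qquad (t_j\land\lnot t_{j+1})\to(u=\beta(j)),\qquad j\in[m].$$

Each constraint involves at most four rows of $E$. We write it in CNF over the variables $x$ that occur in these rows, with one clause for each violating assignment. Let $\mathcal F_n$ be the set of all formulas $\varphi_\alpha\land\psi_{i,\beta}$. They have $\Theta(n)$ clauses of constant width, so $N=\Theta(n\log n)$. Every clause has at least two literals, because every row of $E$ has at least two ones.

Let $z^{i,j}$ be the assignment on which $s$ is the $i$-th unit vector, $t=1^j0^{m+1-j}$ and $u=0$. The unique satisfying assignment of $\varphi_\alpha\land\psi_{i,\beta}$ is
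$$z^{i,\alpha(i)}\oplus\beta(\alpha(i))\cdot\vec1.\tag{2}$$

**Lemma 7.** *Every resolution derivation of a one-literal clause from a formula $\Phi\in\mathcal F_n$ has length $2^{\Omega(n)}$.*

*Proof.* We follow the width method of [3]. Let $\sigma$ satisfy $\Phi$. For a clause $C$ true under $\sigma$, let $\mu(C)$ be the least number of equations of the system $Ex=E\sigma$ that imply $C$. Clauses of $\Phi$ have $\mu\le4$, and $\mu$ is subadditive under resolution.

Let $I$ be a smallest set of equations implying $C$. Take $v\in\partial I$, and remove from $I$ the only equation that contains $x_v$. Some assignment satisfies the remaining equations and falsifies $C$, so it violates the removed one. Flipping $x_v$ satisfies all of $I$, and hence $C$. Thus $x_v$ occurs in $C$. It follows that $C$ has at least $2\mu(C)$ literals whenever $\mu(C)\le\gamma n$.

A one-literal clause $a$ therefore has $\mu(a)>\gamma n$. In any derivation of $a$, the first clause with $\mu>\gamma n/2$ has $\mu\le\gamma n$. So it has more than $\gamma n$ literals.

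A derivation of $a$ of length $S$ restricts to a refutation of $\Phi[a:=0]$ of length at most $S$. Hence that formula has a refutation of width $O(\sqrt{n\log S})$. Restoring $a$ gives a derivation of $a$ from $\Phi$ whose width is larger by at most one. Therefore $\log S=\Omega(n)$. ∎

**Theorem 4.** *There is $\varepsilon>0$ with the following property. Let $H$ be a deterministic online heuristic that never restarts and uses at most $\varepsilon N$ memory. Then for every large power of two $n$ there is $\Phi\in\mathcal F_n$ such that every run of $\mathrm{CDCL}_H(\Phi)$ has $2^{\Omega(N/\log N)}$ conflicts.*

*Proof.* The first call has an empty trail and no learned clauses. With $O(\log n)$ extra memory, we may assume that $H$ answers only after reading its whole input.

For small $\varepsilon$ and large $n$, the heuristic has at most $m^{m/2}$ memory configurations. So there is a set $\mathcal A$ of at least $m^{m/2}$ functions $\alpha$ for which $H$ leaves $\varphi_\alpha$ in the same configuration. For some $i$, the set $J=\{\alpha(i):\alpha\in\mathcal A\}$ has at least $\sqrt m$ elements.

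Since $2^{\sqrt m}>2n$, we can choose $\beta$ whose restriction to $J$ differs from all $2n$ functions $j\mapsto z^{i,j}_v\oplus c$, where $v\in[n]$ and $c\in\{0,1\}$. By (2), every coordinate of the satisfying assignment of $\varphi_\alpha\land\psi_{i,\beta}$ takes both values as $\alpha$ ranges over $\mathcal A$. The first decision of $H$ is the same for all these formulas. Let $\Phi$ be one on which it is wrong.

The run cannot halt until this decision is deleted. Without restarts, that requires a backjump to level 0. Before the first such backjump no variable has level 0, so the clause learned at that moment has one literal. If this is the $k$-th conflict, the clause has a resolution derivation of length $O(nk)$ from $\Phi$. Lemma 7 gives $k=2^{\Omega(n)}$. ∎

Both parameters are optimal up to constant factors. With $O(N)$ memory, an online heuristic can store the formula and solve it by exhaustive search. By Lemma 4(2) no clause is learned twice, so a run has at most $3^n$ conflicts, and a formula of length $N$ mentions $O(N/\log N)$ variables. The lower bound also holds for DPLL, since refuting the wrong first branch yields a derivation of a one-literal clause.

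**Corollary 4.** *For a deterministic online heuristic to solve all formulas in $\bigcup_n\mathcal F_n$ with polynomially many conflicts, $\Theta(N)$ memory is necessary and sufficient without restarts. With one restart, $O(\log^2N)$ memory suffices for every learning scheme.*

*Proof.* The first claim follows from Theorem 4 and the remark after it. For the second, let $U$ construct $E$ and try the $2m^2$ assignments $z^{i,j}$ and $z^{i,j}\oplus\vec1$. This takes polynomial time. So Theorem 2 applies with $T$ and $L$ polynomial in $N$. ∎
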